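# Consistent on Average: How Often Dichotomy of Control Delivers the Return It Promises

Claude

*Autonomous unpublished manuscript*

## Abstract

Dichotomy of Control (DoC) conditions a policy on a latent $z$ that carries no information about the next reward or transition. In its Markov form, DoC guarantees that the *expected* return equals the predicted value $V(z)$. We ask how often that return is actually received.

Consider finite Markov environments with $S$ states, horizon $H$ and nonnegative rewards. Suppose that training is exact, the policy is Markov and time-dependent, and every training episode with latent $z$ has return exactly $V(z)>0$. We determine, up to a factor polynomial in $S$, the smallest possible probability that the policy earns at least $V(z)/2$. When $\log\log H\ll\log S\ll\log H$, it is
$$\exp\Big(-(1+o(1))\sqrt{2\ln H\,\ln S}\Big).$$
The worst case occurs at solutions with zero action loss, zero value loss and zero mutual information, and for every latent at once. A longer context does not remove it: in one fixed two-state environment with context length $w$, where $\log\log H\ll w\ll\log H$, the worst-case probability is $2^{-\Theta(\sqrt{w\log H})}$.

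## 1 Introduction

Return-conditioned supervised learning (Chen et al., 2021) can mistake luck for skill. A policy asked for a high return may imitate a gamble that rarely pays. Dichotomy of Control (Yang et al., 2022) addresses this by replacing the return with a learned latent, subject to mutual information (MI) constraints.

DoC has two consistency theorems. In the first, the policy and constraints see the whole history. In the second, they see only the current state, and the expected return is still predicted correctly. Yang et al. observe in their Appendix C that this Markov policy can produce episodes never associated with its latent. This leaves open how much more than the mean survives. If every training episode with latent $z$ earns exactly 1, can the policy conditioned on $z$ be a gamble?

It can, and we determine how long the odds can be. The answer is governed by
$$\Lambda(S,H):=\max\Big\{\prod_{l=1}^L b_l\;:\;L\ge0,\ \text{integers } b_l\ge2,\ \ \sum_{l}(b_l-1)\le S,\ \ \prod_l b_l^{\,l}\le H\Big\}.\tag{1}$$

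We construct data in which every demonstrator earns 1 with certainty, together with an exact, zero-loss Markov DoC solution whose policies earn anything at all with probability at most $S^{O(1)}/\Lambda$. Conversely, an exactly trained Markov DoC policy reaches any target with at least $S^{-O(1)}/\Lambda$ times the probability that its training episodes do.

The two bounds identify the worst case up to a polynomial in $S$. The loss is subpolynomial in $H$ whenever $S$ is, but it can be superpolynomial in $S$.

## 2 Related Work

**Consistency in Stochastic Environments.** Brandfonbrener et al. (2022) and Paster et al. (2022) show that return conditioning fails under stochastic dynamics. Paster et al. and Yang et al. (2022) respond with independence constraints on the latent. Our starting points are Theorem 7 and Appendix C of Yang et al.

**Markov Imitation of Non-Markov Behavior.** A Markov policy can match the per-step marginals of any policy (Derman & Strauch, 1966). Laroche et al. (2022) generalize occupancy matching and note that episode distributions may still differ. Lazzati & Metelli (2025) give a horizon-three example in which no Markov policy matches an expert's return distribution, and show that tracking accumulated reward repairs this. We quantify the worst case as a function of $S$ and $H$. With one state, the loss in target probability is the familiar correlation gap $1-1/e$ (Agrawal et al., 2010).

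**Barriers and Lifted Chains.** The closest mathematical work is Sonin's (1987; 2008). He proves that a bounded martingale with boundedly many values at each time has a *barrier*: a deterministic sequence of thresholds that it crosses finitely often in expectation. He uses barriers to compare the limiting behavior of a random sequence with that of the Markov chain having the same one-step marginals. Constant thresholds do not suffice (Gordon & Sonin, 2009). We take the barrier idea from this work and prove a finite-horizon bound for it. Our example builds on the contrast between directed motion and its diffusive Markov projection, known from lifted chains (Chen et al., 1999; Diaconis et al., 2000).

## 3 Preliminaries

**Environment Notation.** An environment $\mathcal M$ has at most $S$ states, finitely many actions and a fixed initial state. Given $(s_t,a_t)$, the reward $r_t$ and next state $s_{t+1}$ are drawn independently of each other and of the past. Rewards take finitely many values. An episode is $\tau=(s_t,a_t,r_t)_{t=0}^H$, with return $R=\sum_t r_t$. We write $\log$ for the base-two logarithm and $x\ll y$ for $x/y\to0$.

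**Markov DoC.** An encoder $q(z|\tau)$ assigns a discrete latent to episodes drawn from a data distribution $\mathcal D$. It is trained on the action loss $\mathbb E\sum_t-\log\pi_t(a_t|s_t,z)$ and the value loss $\mathbb E(V(z)-R)^2$. DoC also fits a prior over $z$, but that term sends no gradient to $q$. We work under the hypotheses of Theorem 7 of Yang et al. As in its proof, policies and constraints are indexed by time.

**Assumption 1 (Faithful data).** Under $\mathcal D$, given any history and action, the reward and the next state each have the law specified by $\mathcal M$.

**Assumption 2 (Exact training).** For every $t$,
$$\mathrm{MI}(r_t;z\,|\,s_t,a_t)=\mathrm{MI}(s_{t+1};z\,|\,s_t,a_t)=0.$$
Moreover, $\pi_t(a|s,z)=\Pr[a_t=a\,|\,s_t=s,z,\mathcal D]$ and $V(z)=\mathbb E[R\,|\,z,\mathcal D]$.

For $z$ of positive probability, let $Q_z$ be the law of the training episodes given $z$. Let $P_z$ be the law of the episodes obtained by running $\pi(\cdot|\cdot,z)$ in $\mathcal M$.

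**Lemma 3.** *Under Assumptions 1 and 2, each of $(s_t,a_t,r_t)$ and $(s_t,a_t,s_{t+1})$ has the same law under $P_z$ as under $Q_z$.*

*Proof.* Use induction on $t$. If the laws of $s_t$ agree, so do those of $(s_t,a_t)$, by the definition of $\pi$. By the MI constraints and Assumption 1, the conditional laws of $r_t$ and $s_{t+1}$ under $Q_z$ are those of $\mathcal M$. ∎

This recovers the known guarantee $\mathbb E_{P_z}R=V(z)$. We study the following stronger property.

**Definition 4 (Worst-case reliability).** Let $\Gamma(S,H)$ be the infimum of $P_z[R\ge V(z)/2]$ over all environments with at most $S$ states, horizon $H$ and nonnegative rewards, all $\mathcal D,q,\pi,V$ satisfying Assumptions 1 and 2, and all $z$ with $V(z)>0$ and $Q_z[R=V(z)]=1$.

## 4 Disguising a Gamble as a Sure Thing

**Theorem 5.** *There is an absolute constant $C_0\ge6$ with the following property. Let $L\ge1$, and let integers $b_1,\dots,b_L\ge2$ satisfy*
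$$\sum_l(b_l-1)+6\le S,\qquad S^{C_0L}\prod_l b_l^{\,l}\le H.$$
*Then there are a time-homogeneous environment with at most $S$ states, horizon $H$ and rewards in $\{0,1\}$, and $\mathcal D,q,\pi,V$ satisfying Assumptions 1 and 2, such that:*

1. *$\mathcal D$ is a mixture of fixed action sequences, each earning return 1 with certainty.*
2. *The action loss and the value loss are zero.*
3. *For every $z$, $\;P_z[R>0]\le 5/(b_1\cdots b_L)$.*

Appendix A gives the proof. It combines three ideas.

**Conveyors.** Demonstrators pass along a line of $b-1$ states in an orderly queue, so that each visits the goal once. A Markov policy with the same marginals forgets the direction of travel and diffuses. This divides its net transport by about $b$.

**Nesting.** Each link of the line is implemented by another conveyor. The links take turns, so they can share its states. Nesting therefore adds state counts while multiplying losses. Level $l$ must be repeated about $b_l\cdots b_L$ times to outweigh its start-up effects, which explains the horizon constraint in (1).

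**A One-Time Pad.** Demonstrators flip coins and ignore the outcomes. The latent records how to reinterpret each outcome so that it appears to have caused the next move. The learned policy is then deterministic and passes every Markov MI test, but at inference it obeys the coins.

Taking $L=1$ already gives success probability $O(1/S)$ at a horizon polynomial in $S$. The same data also admit a perfect zero-loss solution, in which $z$ names the action sequence. The DoC losses and Markov constraints on the encoder cannot distinguish the two solutions.

## 5 Reliability Guarantees for Dichotomy of Control

A *target* is a sequence of sets $G_t$ of triples $(s,a,r)$. An episode *hits* it if $(s_t,a_t,r_t)\in G_t$ for some $t$.

**Theorem 6.** *Let $\kappa=C_1S^7\Lambda(S,H)$, where $C_1$ is a sufficiently large absolute constant. Under Assumptions 1 and 2, for every target and every $z$ of positive probability,*
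$$P_z[\mathrm{hit}]\ge Q_z[\mathrm{hit}]/\kappa.$$
*If rewards are nonnegative and $V(z)>0$, then also*
$$P_z\big[R\ge V(z)/2\big]\ge\frac1{100\kappa}\cdot\frac{V(z)^2}{V(z)^2+\sigma_z^2},$$
*where $\sigma_z^2=\mathbb E_{Q_z}(V(z)-R)^2$ is the value loss at $z$.*

Appendix B gives the proof. Combining this guarantee with the construction yields our main result.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $S\ge2$ and $H\ge1$,*
$$\frac{S^{-C}}{\Lambda(S,H)}\le\Gamma(S,H)\le\frac{S^{C}}{\Lambda(S,H)}.$$
*In particular, if $H\to\infty$ with $\log\log H\ll\log S\ll\log H$, then*
$$\ln\frac1{\Gamma(S,H)}=(1+o(1))\sqrt{2\ln H\,\ln S}.$$

Appendix C gives the proof. The dependence on the horizon eventually stops: $\Lambda\le2^S$, with equality exactly when $H\ge2^{S(S+1)/2}$.

**Reliability with a Finite Context.** In practice, DoC uses a transformer that sees a window of recent steps. To model this, replace the conditioning state $s_t$ in Assumption 2 by the context $(\tau_{t-w:t-1},s_t)$. A longer window gives the constraints more to inspect, but it also gives the policy more room to store a conveyor.

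**Theorem 8.** *There is a fixed environment with two states and four actions in which, as $H\to\infty$ with $\log\log H\ll w\ll\log H$, the worst-case reliability of exactly trained DoC with context length $w$ is $2^{-\Theta(\sqrt{w\log H})}$.*

Appendix D gives the proof.

## 6 Conclusion

Markov DoC predicts mean returns exactly, yet a return that is certain in training can be rare at inference. We determined how rare, up to a polynomial in the number of states. When $S$ is itself a power of $H$, that polynomial matters, and we do not determine the exact exponent. Our examples use long horizons and concern what the objective permits. Which zero-loss solution gradient descent selects remains open.

# Appendix

## A Proof of Theorem 5

The environment has two *coin states*, 0 and 1, and some ordinary states. It has three kinds of action:

- $\mathsf{go}(s)$ moves to the ordinary state $s$.
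- $\mathsf{flip}$ moves to a uniformly random coin state.
- $\mathsf{collect}$ pays 1 and leaves the state unchanged.

Only $\mathsf{collect}$ pays a reward.

A *program* is a deterministic, time-dependent Markov policy that never collects in a coin state. A *plan* for a program assigns to each demonstrator $\omega\in[0,1)$ an episode following that program. We require that, whenever the program flips at a given time and state, exactly half of the demonstrators there, by Lebesgue measure, receive each outcome.

By induction, the state distribution at each time is the same under a plan as under real execution. We call the probability of a state its *mass*.

**Lemma 9.** *Suppose a program has a plan in which every return is 1. Then there are $\mathcal D,q,\pi,V$ satisfying Assumptions 1 and 2 and items 1 and 2 of Theorem 5, such that every $P_z$ has the return distribution of the program's real execution.*

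*Proof.* Draw $\omega$ and $z\in\{0,1\}^H$ uniformly and independently. Obtain $\tau$ from the planned episode of $\omega$ by exchanging the names of the coin states at each time $t$ with $z_t=1$. Let $\mathcal D$ be the law of $\tau$, and let $q$ be the conditional law of $z$ given $\tau$.

The state is a coin state exactly when the preceding action was $\mathsf{flip}$. Given $\omega$, the actions are fixed and the coin outcomes in $\tau$ are independent and fair. So $\mathcal D$ is obtained by executing the action sequence of $\omega$ in the environment. This gives Assumption 1 and item 1.

Given $z$, the episodes form a relabeled copy of the plan. Each flip is therefore fair given $(s_t,a_t,z)$. All other transitions and all rewards are deterministic, so the MI constraints hold. The Bayes-optimal policy is the relabeled program, and $V\equiv1$. Both losses vanish, and relabeling does not change the real return distribution. ∎

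**Moves.** For ordinary states $u\ne v$, the routine $\mathrm{Move}(u,v,2^{-j})$ transfers a fraction $2^{-j}$ of $u$ to $v$ in $j+1$ steps. For $j=0$, it plays $\mathsf{go}(v)$ at $u$. For $j\ge1$, it flips at $u$, returns to $u$ after any outcome 0, and goes to $v$ after $j$ consecutive outcomes 1. Everyone else waits.

A plan can make any chosen subset of the right measure be the one that moves, by choosing nested halves that contain it.

**States and Masses.** The ordinary states are *home* (the initial state), *goal*, *parking*, *buffer*, and $b_l-1$ *ferries* at each level $l=1,\dots,L$. The goal has level 0. Including the coin states, there are at most $S$ states.

Put $N_l=b_l\cdots b_L$, $N_{L+1}=1$ and $A=120S^4$. Let $\rho_l$ be the least power of two with $\rho_l\ge AN_l$. Home will have mass $1-1/\rho_1$, and each state of level $l$ will have mass $\mu_l$, where
$$\mu_0=\frac{1-1/\rho_1}{2\rho_1},\qquad \mu_l=\frac{\mu_{l-1}}{\rho_l}.$$

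We set up these masses as follows.

1. Move a fraction $1/\rho_1$ of home to the goal, then a fraction $1/\rho_1$ of the goal to parking.
2. Move half of the goal to one ferry. Both now have mass $\mu_0$.
3. Repeatedly move half of a heaviest ferry to an empty ferry, until none is empty. Each now has mass $2^{-j}\mu_0\ge\mu_0/(2S)$ for some $j$.
4. Repeatedly move half of each ferry to parking until it has its prescribed mass.

Write $m_x$ for the resulting mass of state $x$.

**Swaps.** Let $u$ have a level, and let $v\neq u$ be home or a state whose level is at most that of $u$. We define $\mathrm{Swap}(u,v)$ recursively.

If $u$ has level $L$, perform the following twice:
$$\mathrm{Move}\big(v,\text{buffer},\tfrac{\mu_L}{2m_v}\big),\quad \mathrm{Move}(u,v,\tfrac12),\quad \mathrm{Move}(\text{buffer},u,1).$$
All these fractions are powers of $1/2$.

If $u$ has level $l-1$, let $c_1,\dots,c_n$ be the ferries of level $l$, so $n=b_l-1$. Perform $\rho_l+n$ rounds of
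$$\mathrm{Swap}(c_n,v),\ \mathrm{Swap}(c_{n-1},c_n),\ \dots,\ \mathrm{Swap}(c_1,c_2),\ \mathrm{Swap}(c_1,u).\tag{2}$$

Each swap preserves all masses. Apart from the buffer and coin states, which start and end empty, it involves only $u$, $v$ and levels deeper than that of $u$.

**Lemma 10.** *A plan can make $\mathrm{Swap}(u,v)$ exchange the contents of $u$ with any chosen subset of $v$ of measure $m_u$, leaving all other demonstrators in their original states.*

*Proof.* At level $L$, exchange one half and then the other.

Let $u$ have level $l-1$, and write $\rho=\rho_l$. By induction, one round of (2) can do two things at once. It carries any chosen portion of measure $\mu_l$ from $v$ to $u$. It also advances the queue $u\to c_1\to\dots\to c_n\to v$ by one place, inserting a chosen portion of $u$.

Divide the contents of $u$ into portions $U_1,\dots,U_\rho$, and the chosen subset of $v$ into $W_1,\dots,W_\rho$. Let $O_1,\dots,O_n$ be the original contents of $c_n,\dots,c_1$. In successive rounds:

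- insert $U_1,\dots,U_\rho,O_1,\dots,O_n$ into the queue;
- carry $W_1,O_1,\dots,O_n,W_2,\dots,W_\rho$ from $v$ to $u$.

The portion $O_i$ reaches $v$ in round $i$, reaches $u$ in round $i+1$, and is reinserted in round $\rho+i>i+1$. So the schedule is feasible. At the end, the $U_i$ are in $v$, the $W_i$ are in $u$, and the ferries have their original contents. ∎

**Lemma 11.** *Let $u$ have level $l$. In real execution, an agent starting $\mathrm{Swap}(u,v)$ at $u$ finishes elsewhere with probability at most $1/(1+g_l)$, where*
$$g_l=N_{l+1}\Big(\frac14+\frac l{12L}\Big).$$

*Proof.* At level $L$, the agent stays through both halves with probability $1/4$, and $g_L=1/3$. Assume the claim at level $l$, and let $u$ have level $l-1$. Write $\mu=\mu_l$ and $\rho=\rho_l$. The total mass $\nu$ of levels deeper than $l$ satisfies
$$\nu\le \frac{S\mu}{AN_{l+1}}\le\frac{S^2\mu}{AN_l}.$$

*Step 1: replace each inner swap by an ideal exchange.* Consider an inner $\mathrm{Swap}(c,v')$ in (2). Let $K$ be its transition matrix and $\alpha=1-K(c,c)$. Let $K^\circ$ move $c$ to $v'$ with probability $\alpha$, move $v'$ to $c$ with probability $\alpha\mu/m_{v'}$, and otherwise stay put. Both matrices preserve $m$. Define
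$$d(K^\circ,K)=\sum_{x,y}m_x\big(K^\circ(x,y)-K(x,y)\big)_+,$$
the $m$-weighted total variation distance between their rows.

The entry $(c,c)$ contributes zero. The flows into and out of the deeper levels are each at most $\nu$, so each of $(c,v')$, $(v',c)$ and $(v',v')$ contributes at most $\nu$. The deeper rows contribute at most $\nu$ in total. Hence $d(K^\circ,K)\le4\nu$.

Multiplying both arguments on either side by an $m$-preserving stochastic matrix cannot increase $d$. The errors therefore add over the at most $2\rho S$ inner swaps. Since $m_u=\rho\mu$, replacing all of them changes the probability of finishing outside $u$ by at most
$$\frac{2\rho S\cdot4\nu}{\rho\mu}\le\frac{8S^3}{AN_l}.\tag{3}$$

*Step 2: bound the ideal flow.* Number the links of the line $u,c_1,\dots,c_n,v$ by $0,\dots,n$, and let $\alpha_i$ be the parameter of link $i$. Mark the mass initially at $u$, and erase marks on arrival at $v$. If some $\alpha_i=0$, no mark is ever erased, and we put $\phi=0$. Otherwise put
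$$\gamma_i=\frac1{\alpha_i}-1\ge g_l,\qquad \phi=\frac1{1+\sum_{i=0}^n\gamma_i},\qquad Y_i=\phi\Big(1+\sum_{j=i}^n\gamma_j\Big).$$
The marked fraction at $u$ never exceeds $Y_0=1$. We claim that the marked fraction at $c_i$ is at most $Y_i$ at the start of each round.

This holds initially. Exchanges are monotone in the marked fractions, so it suffices to follow the upper bounds through one round.

- Link $n$ erases marked mass at most $\alpha_nY_n\mu=\phi\mu$, and leaves the bound $Y_n-\phi$ at $c_n$.
- When link $i$ acts, for $1\le i<n$, the bounds at its ends are $Y_i$ and $Y_{i+1}-\phi$. They differ by $\phi/\alpha_i$, so they become $Y_i-\phi$ and $Y_{i+1}$.
- Link 0 restores the bound $Y_1$ at $c_1$ in the same way.

This proves the claim. In total, at most $(\rho+n)\phi\mu$ is erased, and at most $n\mu$ remains marked in the ferries. So the ideal probability of finishing outside $u$ is at most $\phi+2n/\rho$.

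*Step 3: combine.* Let $x=1+b_lg_l$. Then $\phi\le1/x$ and $x\le1+N_l/3\le N_l$. By (3), the real probability is at most $1/x+\delta$, where
$$\delta=\frac{10S^3}{AN_l}\le\frac1{12LN_l}.$$
Finally,
$$\frac1{1/x+\delta}\ge x-\delta x^2\ge1+b_lg_l-\frac{N_l}{12L}=1+g_{l-1}.\qquad∎$$

### A.1 Theorem Proof

After setting up the masses, the program collects once at every ordinary state other than home. It then repeats the following $2\rho_1$ times: perform $\mathrm{Swap}(\text{goal},\text{home})$, and collect at the goal.

Home has mass $2\rho_1\mu_0$. By Lemma 10, a plan can bring a fresh portion of home to the goal each time. Every demonstrator then collects exactly once.

In real execution, the initial collection reaches mass $1/\rho_1$. Before each later swap, every agent at the goal has already collected. The mass collecting for the first time is thus at most the mass entering the goal, which equals the mass leaving it. By Lemma 11,
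$$\Pr[R>0]\le\frac1{\rho_1}+\frac{2\rho_1\mu_0}{1+N_1/4}\le\frac5{N_1}.$$

It remains to count steps. Since $N_1\le2^S$ and $\rho_l\le2AN_l$, every move takes $O(S^2)$ steps, and the set-up takes $O(S^3)$. There are at most $2\rho_1\prod_l(2S\rho_l)$ swaps at level $L$. Using $N_1\le S^L$ and $\prod_lN_l=\prod_lb_l^{\,l}$, the total length is at most $S^{C_0L}\prod_lb_l^{\,l}$ for an absolute $C_0$. Pad the program with waiting steps and apply Lemma 9. ∎

## B Proof of Theorem 6

Let $(X_t)$ be a supermartingale with finitely many possible values at each time. For a bounded open interval $J$ and a time interval $I=[u,v]$, define
$$\mathcal E(J,I)=2\int_J\big(\mathbb E(y-X_v)_+-\mathbb E(y-X_u)_+\big)\,dy,\qquad e(J,I)=\frac{\mathcal E(J,I)}{|J|^2}.$$
Given deterministic thresholds $\theta_t$, the *cost* of the step $[t,t+1]$ is the probability that exactly one of $X_t>\theta_t$ and $X_{t+1}>\theta_{t+1}$ holds. Below, $[x,x']$ denotes the segment between $x$ and $x'$, in either order.

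**Lemma 12.** *The quantity $\mathcal E(J,I)$ is additive over the steps of $I$, and its integrand is nonnegative. Moreover,*
$$\mathcal E(J,[u,v])\ge\mathbb E\,\big|J\cap[X_u,X_v]\big|^2.\tag{4}$$
*If $\theta_t,\theta_{t+1}\in J$, the cost of $[t,t+1]$ is at most*
$$\Pr[X_t\in J]+\Pr[X_{t+1}\in J]+e(J,[t,t+1]).\tag{5}$$

*Proof.* Additivity follows by telescoping. For $y\notin\{x,x'\}$,
$$(y-x')_+-(y-x)_++\mathbf 1_{x<y}\,(x'-x)=|x'-y|\,\mathbf 1_{y\in[x,x']}.$$
Substitute $x=X_u$ and $x'=X_v$, and take expectations. The third term on the left has nonpositive mean, so the integrand is at least the mean of the right side. Twice the integral of the right side over $J$ is at least $|J\cap[x,x']|^2$. This proves nonnegativity and (4).

If a crossing occurs and neither value lies in $J$, the segment between the values covers $J$. So (5) follows from (4). ∎

The next lemma passes to smaller intervals that contain both fewer values and less probability.

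**Lemma 13.** *Let $k\ge1$, $B\ge1$ and $0<\epsilon<1$. Suppose that, for each $t\in I$, $X_t$ has at most $k$ possible values in $J$ and $\Pr[X_t\in J]\le m$. Then the times in $I$ can be partitioned into consecutive blocks, each block $I'$ having an open interval $J'\subset J$ and an integer $j\in[1,k]$, such that:*

*(a) For $t\in I'$, $X_t$ has at most $k-j$ possible values in $J'$, and $\Pr[X_t\in J']\le m/B$.*

*(b) $e(J',I')\le(j+1)(1-\epsilon)^{-2}e(J,I')$.*

*(c) If every threshold lies in the interval of its block, the steps joining different blocks have total cost at most $402Bk^3\epsilon^{-2}e(J,I)$.*

*Proof.* Write $J=(a,b)$, $\eta=\epsilon|J|/(10k)$ and $J^\circ=(a+\eta,b-\eta)$. We describe how to remove one block from a time interval $I_0$. We start with $I_0=I$ and repeat on each remaining piece.

Let $D=\max_{t\in I_0}\Pr[X_t\in J^\circ]\le m$, attained at $t^*$. If $D=0$, take $I'=I_0$, $J'=J^\circ$ and $j=1$. Then (a) and (b) hold.

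Otherwise, call a value of $X_{t^*}$ in $J^\circ$ *heavy* if its probability is at least $D/(2Bk)$. A heavy value exists, and the other values in $J^\circ$ have total probability at most $D/(2B)$. Choose a maximal set of heavy values $x_1,\dots,x_j$ at mutual distance at least $2\eta$, and put
$$O=(a+2\eta,b-2\eta)\setminus\bigcup_{i=1}^j[x_i-3\eta,x_i+3\eta].$$
This set has at most $j+1$ components, and its length is at least $|J|-(4+6j)\eta\ge(1-\epsilon)|J|$. It lies at distance at least $\eta$ from every heavy value and from the complement of $J^\circ$.

Call a time $t$ *good* if both of the following hold:

- $X_t$ has a possible value in each interval $(x_i-\eta,x_i+\eta)$;
- $\Pr[X_t\in O]\le D/B$.

The time $t^*$ is good. Let $I'$ be the maximal interval of good times in $I_0$ containing $t^*$. Let $J'$ be a component of $O$ minimizing $e(\cdot,I')$.

*Proof of (a).* The $j$ intervals $(x_i-\eta,x_i+\eta)$ lie in $J$ and are disjoint from each other and from $O$. Each contains a possible value, which leaves at most $k-j$ for $J'$. The probability bound is the second condition.

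*Proof of (b).* Summing over the components $O_i$ and using Cauchy–Schwarz,
$$e(J',I')\le\frac{\sum_i\mathcal E(O_i,I')}{\sum_i|O_i|^2}\le\frac{(j+1)\,\mathcal E(J,I')}{(1-\epsilon)^2|J|^2}.$$

*Proof of (c).* Each step joining two blocks is created when some $I'$ is removed from some $I_0$. It joins $I'$ to a time $t\in I_0$ that is not good. Let $I^*$ be the time interval between $t^*$ and $t$.

If the first condition fails at $x_i$, then $|J\cap[X_{t^*},X_t]|\ge\eta$ on the event $X_{t^*}=x_i$. If the second fails, then with probability at least $D/(2B)$ we have $X_t\in O$ while $X_{t^*}$ is heavy or outside $J^\circ$. On that event, too, $|J\cap[X_{t^*},X_t]|\ge\eta$. In either case (4) gives
$$\mathcal E(J,I^*)\ge\frac{D\eta^2}{2Bk}.$$

Both thresholds of the joining step lie in $J^\circ$, and $|J^\circ|\ge0.8|J|$. By (5), the step costs at most
$$2D+2e(J,I^*)\le402Bk^3\epsilon^{-2}e(J,I^*).$$
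The steps of $I^*$ are the joining step itself and the steps of $I'$ on one side of $t^*$. These sets of steps are disjoint for different joining steps, so additivity proves (c). ∎

**Lemma 14.** *Let $X_0,\dots,X_{H+1}$ be a nonnegative supermartingale with at most $S$ possible values at each time, with $X_0=p$ and $X_{H+1}=0$. Then there are thresholds $\theta_t\in(1/4,1/2)$ of total cost $O(S^7\Lambda(S,H)\,p)$.*

*Proof.* Write $\Lambda=\Lambda(S,H)$ and $\epsilon=1/(2S)$. We build a tree whose nodes are tuples $(I,J,k,m,\Pi)$. The root is
$$\big([0,H+1],\ (1/4,1/2),\ S,\ 4p,\ 1\big).$$
The value $m=4p$ is valid by Markov's inequality. Also, $y-(y-p)_+\le p$ gives $e(J,I)\le8p$ at the root.

A node is a leaf if $k=0$ or $\Pi>\Lambda$. At any other node, apply Lemma 13 with $B=(S+1)\Lambda/\Pi$. Its children are $(I',J',k-j,m/B,(j+1)\Pi)$. The tree has depth at most $S$, and $\Pi\le(S+1)\Lambda$ at every node. Choose each $\theta_t$ in the interval of the leaf containing $t$.

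Give a node at depth $i$ the weight $\xi=(1-\epsilon)^{2i}e(J,I)/\Pi$. By Lemma 13(b), the weights of its children sum to at most its own weight. So the weights at any one depth sum to at most $8p$, as do the weights of the leaves. Since $(1-\epsilon)^{2S}\ge1/4$, every node satisfies $e(J,I)\le4\Pi\xi$.

*Steps joining two children of a node.* By Lemma 13(c), these cost $O(BS^5\Pi\xi)=O(S^6\Lambda\xi)$ at that node. Over the whole tree, they cost $O(S^7\Lambda p)$.

*Steps inside a leaf.* We claim that $\Pr[X_t\in J]\le4p/(H+1)$ at every leaf. This is clear if $k=0$.

Otherwise, let $b_1,\dots,b_L$ be the factors $j+1$ along the path to the leaf, and put $\Pi_i=b_1\cdots b_i$. We have $\sum_l(b_l-1)\le S$ and $\Pi_L>\Lambda$. By (1), this forces $\prod_lb_l^{\,l}\ge H+1$. Along the path, $m$ has been divided by
$$\prod_{i=0}^{L-1}\frac{(S+1)\Lambda}{\Pi_i}\ \ge\ \prod_{i=0}^{L-1}\frac{\Pi_L}{\Pi_i}\ =\ \prod_{l=1}^Lb_l^{\,l}\ \ge\ H+1,$$
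which proves the claim.

There are at most $H+1$ steps inside leaves. By (5), they cost at most
$$8p+\sum_{\text{leaves}}e(J,I)\le8p+32(S+1)\Lambda p.$$
Every step is of one of these two kinds. ∎

### B.1 Theorem Proof

Write $P=P_z$ and $Q=Q_z$.

**Targets.** Let $p=P[\mathrm{hit}]$. Let $h_t(s)$ be the probability under $P$ of a hit at time $t$ or later, given $s_t=s$. Under $P$, the sequence $X_t=h_t(s_t)$, with $X_{H+1}=0$, satisfies the hypotheses of Lemma 14. Take the thresholds it provides.

Since $X_{H+1}<\theta_{H+1}$, an episode that is ever above the thresholds must cross them. Therefore
$$Q[\mathrm{hit}]\le\sum_tQ\big[X_t>\theta_t,\ X_{t+1}\le\theta_{t+1}\big]+\sum_tQ\big[X_t\le\tfrac12,\ (s_t,a_t,r_t)\in G_t\big].$$
By Lemma 3, every term on the right is unchanged when $Q$ is replaced by $P$. The first sum is then $O(S^7\Lambda p)$ by Lemma 14.

The second sum becomes $\mathbb E_PZ$, where $Z$ counts the hits made at times with $X_t\le1/2$. After one such hit, another requires reaching a later time with $X_t\le1/2$ and then hitting. From the first such time, a hit has conditional probability at most $1/2$. Hence $P[Z\ge i]\le2^{1-i}p$ and $\mathbb E_PZ\le2p$. This proves $Q[\mathrm{hit}]\le\kappa p$.

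**Returns.** Let $F_t(s,a)=\mathbb E_P[\sum_{u>t}r_u\mid s_t=s,a_t=a]$ and $F^*=\max_tF_t(s_t,a_t)$. Under $P$, the reward $r_t$ is independent of later rewards given $(s_t,a_t)$. Lemma 3 and nonnegativity give
$$\mathbb E_PR^2=\sum_t\mathbb E_Q\big[r_t^2+2r_tF_t(s_t,a_t)\big]\le\mathbb E_QR^2+2\,\mathbb E_Q[RF^*].$$

For each $y$, the event $F^*>y$ is the event of hitting a target. Integrating the first part over $y$ gives $\mathbb E_Q(F^*)^2\le\kappa\,\mathbb E_P(F^*)^2$. Also $F_t(s_t,a_t)\le\mathbb E_P[R\mid\tau_{0:t-1},s_t,a_t]$, so Doob's $L^2$ inequality gives $\mathbb E_P(F^*)^2\le4\,\mathbb E_PR^2$.

Put $x=(\mathbb E_PR^2)^{1/2}$ and $y=(\mathbb E_QR^2)^{1/2}$. Cauchy–Schwarz yields $x^2\le y^2+4\sqrt\kappa\,xy$, so $x\le5\sqrt\kappa\,y$. Since $\mathbb E_PR=V(z)$ and $y^2=V(z)^2+\sigma_z^2$, the Paley–Zygmund inequality gives
$$P[R\ge V(z)/2]\ge\frac{V(z)^2}{4x^2}\ge\frac{V(z)^2}{100\kappa\,(V(z)^2+\sigma_z^2)}.\qquad∎$$

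## C Proof of Theorem 7

**Lemma 15.** *Let $\lambda=\log H>0$, and suppose $b=\lfloor S/\sqrt{2\lambda}\rfloor\ge2$. Then*
$$\sqrt{2\lambda\log b}-2\log b\le\log\Lambda(S,H)\le\sqrt{2\lambda\log(S+1)}.$$

*Proof.* For a feasible sequence in (1), put $a_l=\log b_l\le\log(S+1)$. Then
$$\Big(\sum_la_l\Big)^2\le2\sum_la_l\sum_{i\le l}a_i\le2\log(S+1)\sum_l l\,a_l\le2\lambda\log(S+1).$$

For the lower bound, take $L=\lfloor\sqrt{2\lambda/\log b}\rfloor-1$ factors equal to $b$. If $L\le0$, the bound is trivial. Otherwise the sequence is feasible, because $Lb\le S$ and $\tfrac12L(L+1)\log b\le\lambda$. ∎

### C.1 Theorem Proof

The lower bound on $\Gamma$ is Theorem 6 with $\sigma_z=0$.

For the upper bound, take an optimal sequence in (1), and put $N_l=b_l\cdots b_L$. Let $j$ be the largest index with $N_j\ge S^{C_0}$, so that $N_j\le(S+1)S^{C_0}$. If there is no such index, or if $j=1$, then $\Lambda\le(S+1)S^{C_0}$ and the trivial bound $\Gamma\le1$ suffices.

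Otherwise, keep only $b_1,\dots,b_{j-1}$. This frees $\sum_{l\ge j}(b_l-1)\ge\log N_j\ge6$ states. Moreover,
$$S^{C_0(j-1)}\prod_{l<j}b_l^{\,l}\le N_j^{\,j}\prod_{l<j}b_l^{\,l}\le\prod_{l\le L}b_l^{\,l}\le H.$$
Theorem 5 therefore applies and gives
$$\Gamma(S,H)\le\frac{5N_j}{\Lambda}\le\frac{5(S+1)S^{C_0}}{\Lambda}.$$

In the stated asymptotic regime, $\log b=(1+o(1))\log S$ and $\log S=o(\sqrt{\log H\log S})$. Lemma 15 gives the formula, which is the same in every base of logarithm. ∎

## D Proof of Theorem 8

The environment has states $\{0,1\}$ and actions $\mathsf{go}(0)$, $\mathsf{go}(1)$, $\mathsf{flip}$ and $\mathsf{collect}$. A flip moves to a uniformly random state. Collecting pays 1 and leaves the state unchanged.

**Guarantee.** The contexts are the states of a Markov environment with at most $8^{w+1}$ states. Rewards are deterministic, so given the current context and action, the next context is a function of $s_{t+1}$. Assumptions 1 and 2 thus hold in this larger environment. Theorem 7 bounds the reliability below by $2^{-O(\sqrt{w\log H})}$.

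**Example.** Let $d=\lfloor w/2\rfloor$, $S'=2^d$ and $H'=\lfloor(H+1)/(w+2)\rfloor-1$. Appendices A and C provide a program with at most $S'$ states and horizon $H'$ whose planned return is always 1. Its real return is positive with probability $2^{-\Omega(\sqrt{w\log H})}$. Call its states *logical states*, and give each a $d$-bit name.

Simulate each logical step by a block of $w+2$ steps. The first $w+1$ steps write the name of the logical state periodically, using $\mathsf{go}$ actions. The last step plays $\mathsf{flip}$ or $\mathsf{collect}$ if that is the logical action, and $\mathsf{go}(0)$ otherwise. Pad the end of the episode with $\mathsf{go}(0)$.

Each demonstrator writes its planned logical states. As in Lemma 9, draw independent uniform bits $z$, and let each observed flip be the planned outcome XOR the corresponding bit. The data are again a mixture of fixed action sequences with return 1, so Assumption 1 holds and $V\equiv1$.

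At the last step of a block, the context and the logical state determine each other. By the definition of a plan, each flip is therefore fair given the context and $z$. All other transitions are deterministic, so the MI constraints hold.

It remains to identify the learned policy. In the first block, the logical state is known. During the first $d$ steps of any later block, the context contains the last $d$ bits written in the previous block and the outcome of that block's final action, because $w\ge2d$. Together with the time and $z$, these determine the new logical state. Later in the block, the last $d$ written bits determine it.

This rule gives a deterministic policy that agrees with the data on every context of positive probability. It is therefore the Bayes-optimal policy on those contexts, and by Lemma 3 no others are visited. Running it simulates the program with independent fair coins. Its return is thus positive with probability $2^{-\Omega(\sqrt{w\log H})}$. ∎
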